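\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Efficiency Bounds for\\ Multiproposal Elliptical Slice Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the invariance theorem for Multiproposal Elliptical Slice Sampling to a sharp comparison with the single-proposal sampler, valid for every measurable likelihood and every Gaussian prior on a separable Hilbert space. With uniform selection, using $M$ proposals instead of one never decreases the spectral gap and never increases an asymptotic variance. The largest possible gain is a factor $M/2+o(1)$ per iteration and $M^2/2+o(1)$ per parallel round of likelihood evaluations. The gain is not monotone in $M$. We also prove convergence for every admissible transition matrix and solve the linear program for the distance-informed matrix in closed form. This matrix can at best double the spectral gap, and in the worst case divides it by a factor of exact order $M$.
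\end{abstract}

\section{Introduction}\label{sec:intro}
Invariance of the posterior is the first requirement on a Markov chain Monte Carlo (MCMC) algorithm. It does not tell a user which of two valid algorithms to run, or whether extra processors will pay off. These questions are delicate for self-tuning samplers, because a change in the proposal mechanism also changes the step sizes that the sampler ends up using.

Elliptical Slice Sampling (ESS; \citealp{Murray2010}) is a self-tuning sampler for targets
\begin{equation}\label{eq:target}
\Pi(dx)=Z^{-1}L(x)\,\mu(dx),
\end{equation}
with likelihood $L$ and Gaussian prior $\mu$. It draws a random ellipse through the current state and searches it, one angle at a time, with the shrinkage procedure of \citet{Neal2003}. Multiproposal Elliptical Slice Sampling (MESS; \citealp{Senn2026}) tests $M$ angles per round and selects among the valid ones with a doubly stochastic transition matrix. This matrix is either uniform or obtained from a linear program that rewards long moves.

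The theoretical result of \citet[Proposition~2.1]{Senn2026} is that MESS leaves $\Pi$ invariant on $\mathbb R^n$. Their evidence for better mixing is numerical. They leave three topics open: dimension-free mixing, the way the effect of $M$ depends on the likelihood, and the cost of the linear program.

In this article, we determine how much MESS can gain or lose, with no regularity assumption on $L$. First, MESS with the uniform matrix dominates its case $M=1$ in the order of Dirichlet forms. This is not automatic, since faster shrinking discards distant parts of the slice sooner. Indeed, we show that going from $M$ to about $M\log^2M$ proposals can divide the spectral gap by almost $M$. Second, the supremum over targets of the gain in spectral gap is $M/2+o(1)$. It becomes $M^2/2+o(1)$ when time is counted in parallel rounds. Third, we give order-sharp bounds on the effect of the transition matrix, including non-reversible choices.

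Section~\ref{sec:ordering} states the main comparison and explains its proof. Section~\ref{sec:transition} treats the transition matrix, and Section~\ref{sec:scaling} the dependence on cost and dimension. Earlier work is discussed in Section~\ref{sec:related}. Section~\ref{sec:results} gives the examples that establish sharpness, and Section~\ref{sec:conclusion} concludes. The appendices complete the proofs.

\section{Ordering of the Multiproposal Samplers}\label{sec:ordering}
We begin by recalling the update of \citet{Senn2026} in a general state space. We then prove the comparison by finding an ESS update inside each MESS update.

\subsection{The updating procedure}
Let $\mu$ be a Gaussian measure, not a point mass, on a separable Hilbert space. After a translation we may take it to be centered. Let $L\ge0$ be a finite Borel function with $0<Z=\int L\,d\mu<\infty$. Angles are measured in turns, so that the circle is $(0,1]$. We write $|\cdot|$ for Lebesgue measure and $\U(W)$ for the uniform law on $W$.

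\begin{definition}[Transition rule]
A transition rule $P$ assigns a doubly stochastic $B\times B$ matrix with zero diagonal to each sorted vector of $B\ge2$ angles. The matrix may depend measurably on this vector and on the ellipse $\omega$ and level $y$ of Algorithm~\ref{alg:mess}. The uniform rule has all off-diagonal entries equal to $1/(B-1)$.
\end{definition}

\begin{algorithm}[t]
\caption{One MESS update \citep{Senn2026}}\label{alg:mess}
\begin{algorithmic}[1]
\REQUIRE State $x$ with $L(x)>0$, number of proposals $M$, transition rule $P$.
\STATE Draw independently $\nu\sim\mu$, $y\sim\U(0,L(x)]$ and $\alpha\sim\U(0,1]$.
\STATE Put $\omega(t)=x\cos2\pi(t-\alpha)+\nu\sin2\pi(t-\alpha)$ and $S=\{t\in(0,1]:L(\omega(t))\ge y\}$. Angles in $S$ are called valid. Put $I_0=(0,1]$.
\FOR{$k=0,1,\ldots$}
\STATE Draw $\varphi_{kM+1},\ldots,\varphi_{kM+M}$ independently from $\U(I_k)$.
\IF{at least one of them is valid}
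\STATE Sort the valid ones together with $\alpha$, giving $B$ angles.
\STATE Draw an angle $\beta$ from the row of $P$ belonging to $\alpha$, and \textbf{return} $\omega(\beta)$.
\ENDIF
\STATE Cut $I_k$ at the $M$ angles, and let $I_{k+1}$ be the piece containing $\alpha$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $K_{M,P}$ be the Markov kernel of Algorithm~\ref{alg:mess}, with the convention that the chain stays put if the loop never ends. We write $K_M$ for the uniform rule. As in \citet{Senn2026}, ESS means the kernel $K_1$. For a $\Pi$-invariant kernel $K$ with stationary step $(X_0,X_1)$, the Dirichlet form and the spectral gap are
\[
\cE_K(f)=\tfrac12\E\bigl(f(X_0)-f(X_1)\bigr)^2,\qquad
\gap(K)=\inf_{\Var_\Pi f>0}\frac{\cE_K(f)}{\Var_\Pi f}.
\]
We use the abbreviations $\cE_M$ and $\cE_{M,P}$. Norms and inner products of functions are those of $L^2(\Pi)$.

\begin{proposition}[Convergence and ordering]\label{prop:main}
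The following hold for every target \eqref{eq:target} and every $M\ge1$.
\begin{enumerate}
\item[(a)] For every transition rule $P$, the update terminates almost surely from $\Pi$-almost every state, and $\Pi$ is invariant. The adjoint of $K_{M,P}$ is $K_{M,P^{\top}}$.
\item[(b)] For every $P$ and every initial law absolutely continuous with respect to $\Pi$, the law of the chain converges to $\Pi$ in total variation.
\item[(c)] The kernel $K_M$ is reversible and positive semidefinite, and for all $f\in L^2(\Pi)$,
\begin{equation}\label{eq:main}
\cE_1(f)\le\cE_M(f)\le c_M\,\cE_1(f),\qquad
c_M:=\min\Bigl\{M,\ \frac M2+26Me^{-M/25}\Bigr\}.
\end{equation}
\end{enumerate}
\end{proposition}

In particular, $\gap(K_1)\le\gap(K_M)\le c_M\gap(K_1)$. Section~\ref{sec:results} shows that the lower bound is attained and that $c_M$ cannot be replaced by any number below $M/2$. For a reversible kernel, the asymptotic variance of a centered $f$ equals $2\sup_g\{2\langle f,g\rangle-\cE_K(g)\}-\|f\|^2$. Hence no function has larger asymptotic variance under $K_M$ than under $K_1$.

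\begin{remark}[The original ESS]
The version of \citet{Murray2010} first tests the point at which the circle is cut, and continues as $K_1$ if that point is invalid. This extra proposal has the same law as the first proposal of $K_1$. The Dirichlet form of that version is therefore at most $2\cE_1\le2\cE_M$.
\end{remark}

\subsection{Validity of the ordering}\label{sec:validity}
The proof has four steps. We first describe the update conditionally on the ellipse and the level. We then obtain termination from a waiting-time identity. Next we write the Dirichlet form as the mean variance of $f$ in the last bracket. Finally we compare that bracket with the last bracket of an embedded ESS update.

Suppose $x\sim\Pi$, and write $\omega(t)=\xi\cos2\pi t+\eta\sin2\pi t$. For fixed $\alpha$, the map $(x,\nu)\mapsto(\xi,\eta)$ is a rotation and preserves $\mu\otimes\mu$. Thus $(\xi,\eta,y,\alpha)$ has law
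\begin{equation}\label{eq:joint}
Z^{-1}\,\I\{\alpha\in S\}\,\mu(d\xi)\,\mu(d\eta)\,dy\,d\alpha,\qquad y>0.
\end{equation}
So $|S|>0$ almost surely, and $\alpha\sim\U(S)$ given $(\omega,y)$.

Let the loop run forever, ignoring the stopping test. Given $\alpha$, the law of $\varphi_1,\varphi_2,\ldots$ then does not involve $S$. Let $J_n$ be the piece containing $\alpha$ when $(0,1]$ is cut at $\varphi_1,\ldots,\varphi_n$, so that $I_k=J_{kM}$. Let $\cG_n$ be generated by $\varphi_1,J_1,\ldots,\varphi_n,J_n$. Call the index $n$ \emph{retained} if $\varphi_n\in J_{n-1}$, and put
\[
\tau=\inf\{n:\varphi_n\in S\},\qquad \sigma=\inf\{n\text{ retained}:\varphi_n\in S\}\ \ge\ \tau .
\]
MESS stops after $\lceil\tau/M\rceil$ rounds. The next three lemmas are proved in Appendix~\ref{ap:basic}. The first extends Lemma~2.5 of \citet{Hasenpflug2025} to batches, and is a probabilistic form of the flipping property of \citet{Senn2026}.

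\begin{lemma}[Uniformity in the bracket]\label{lem:uniform}
Let $\alpha\sim\U(W)$ with $|W|>0$. Then $\alpha\sim\U(W\cap J_n)$ given $\cG_n$, and also given $(\cG_n,\varphi_{n+1})$. Given $\cG_{kM}$, the next $M$ angles are i.i.d.\ $\U(I_k)$ and independent of $\alpha$.
\end{lemma}

\begin{lemma}[Embedded ESS update]\label{lem:embedded}
The first index of every round is retained. Given $\alpha$, the retained angles and their brackets have the law of the unstopped procedure with $M=1$.
\end{lemma}

\begin{lemma}[Waiting-time identity]\label{lem:kac}
Fix a Borel set $S$ with $|S|>0$. Let $\E_S$ refer to $\alpha\sim\U(S)$, and let $\PP_0$ refer to $\alpha\sim\U(0,1]$. Then
\[
|S|\,\E_S\tau=\PP_0(\tau<\infty).
\]
\end{lemma}

By \eqref{eq:joint} and Lemma~\ref{lem:kac}, $\tau$ is almost surely finite. So is $\sigma$, by Lemma~\ref{lem:embedded} and the case $M=1$.

Let $I_*=I_k$ be the bracket of the last round, where $k=\lceil\tau/M\rceil-1$. Let $\cD$ record $(\omega,y)$, the value of $k$, the history $\cG_{kM}$, and which indices of the last round are valid. By Lemma~\ref{lem:uniform},
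\begin{equation}\label{eq:iid}
\text{given $\cD$, the angle $\alpha$ and the $B-1$ valid proposals are i.i.d.\ }\U(S\cap I_*).
\end{equation}
Given also the sorted vector, the rank of $\alpha$ is uniform. The ranks of $(\alpha,\beta)$ therefore equal $(r,s)$ with probability $P_{rs}/B$. Both marginals are uniform, and exchanging $\alpha$ and $\beta$ replaces $P$ by $P^\top$. This proves part (a).

For $f\in L^2(\Pi)$ put $F=f\circ\omega$. Let $\bar F(I)$ and $v(I)$ be the mean and variance of $F$ under $\U(S\cap I)$. Under the uniform rule, $\alpha$ and $\beta$ are independent given $\cD$. Hence $\langle f,K_Mf\rangle=\E\bar F(I_*)^2\ge0$ and
\begin{equation}\label{eq:form}
\cE_M(f)=\E\,v(I_*)=\E\bigl(F(\alpha)-\bar F(I_*)\bigr)^2 .
\end{equation}
The last bracket of the embedded ESS update is $J_{\sigma-1}$, so the same formula gives $\cE_1(f)=\E\,v(J_{\sigma-1})$.

The event $\{\sigma=n\}$ is determined by $(\omega,y,\cG_{n-1},\varphi_n)$. On this event $\tau\le n$, so $I_*$ is determined by the same variables. Given these variables, $\alpha\sim\U(S\cap J_{n-1})$ by Lemma~\ref{lem:uniform}. The bias--variance decomposition of \eqref{eq:form}, summed over $n$, yields
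\begin{equation}\label{eq:gain}
\cE_M(f)=\cE_1(f)+\E\bigl(\bar F(J_{\sigma-1})-\bar F(I_*)\bigr)^2 .
\end{equation}
This is the lower bound in \eqref{eq:main}, with an exact remainder. The upper bound follows by integrating $(f(x)-f(x'))^2$ against the next inequality, which is proved in Appendix~\ref{ap:density}.

\begin{lemma}[Pointwise bound]\label{lem:density}
For every $x$ with $L(x)>0$ and every Borel set $A\not\ni x$, we have $K_M(x,A)\le c_MK_1(x,A)$.
\end{lemma}

This completes part (c). Part (b) is deduced from (c) and Proposition~\ref{prop:anyP} in Appendix~\ref{ap:convergence}.

\section{Transition Matrix}\label{sec:transition}
A general rule need not give a reversible chain, and it may try to keep the chain inside a given set. The zero diagonal alone limits the damage.

\begin{proposition}[Arbitrary rules]\label{prop:anyP}
For every target, every transition rule and every $f\in L^2(\Pi)$,
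\[
2^{-M-1}\cE_M(f)\le\cE_{M,P}(f)\le2\,\cE_M(f),\qquad
\|f\|^2-\|K_{M,P}f\|^2\ge2^{-M}\cE_M(f).
\]
\end{proposition}

Following \citet{Tjelmeland2004}, \citet{Senn2026} choose the matrix by optimization. They maximize
\begin{equation}\label{eq:lp}
\sum_{r,s}d(r,s)P_{rs}
\end{equation}
over doubly stochastic matrices with zero diagonal. Here $d(r,s)$ is either the angular distance between the angles of ranks $r$ and $s$, or the Euclidean (Hilbert) distance between the corresponding states. It turns out that no solver is needed.

\begin{definition}[Half-turn rule]
Let $m=\lfloor B/2\rfloor$. The half-turn rule $H$ moves from rank $r$ to rank $r+m$ or $r-m$, modulo $B$, with probability $1/2$ each.
\end{definition}

\begin{proposition}[Distance-informed rule]\label{prop:half}
\leavevmode
\begin{enumerate}
\item[(a)] The rule $H$ maximizes \eqref{eq:lp} for both distances. For the Euclidean distance on a non-degenerate ellipse, every maximizer satisfies $(P+P^\top)/2=H$.
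\item[(b)] The kernel $K_{M,H}$ is reversible, and for every target and every $f\in L^2(\Pi)$,
\[
\cE_{M,H}(f)\ge\|f\|^2-|\langle f,K_{M,H}f\rangle|\ge\frac1M\,\cE_M(f).
\]
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{ap:transition}. The form $\cE_{M,P}$ depends only on $(P+P^\top)/2$. So if the support of $\mu$ has dimension at least two, all Euclidean maximizers have the same Dirichlet form as $H$. The angular problem can have other maximizers, and these are covered by Proposition~\ref{prop:anyP}.

\section{Computational and statistical scaling}\label{sec:scaling}
With $M$ processors and an expensive likelihood, the natural unit of time is one round. Let $T_M=\E\lceil\tau/M\rceil$ be the mean number of rounds per update in stationarity. It does not depend on the transition rule.

\begin{proposition}[Parallel speed-up]\label{prop:cost}
For every target, $T_M\le T_1\le MT_M$. Consequently, if $T_1<\infty$ and $\gap(K_1)>0$, then
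\begin{equation}\label{eq:speedup}
1\le\frac{\gap(K_M)/T_M}{\gap(K_1)/T_1}\le Mc_M=\frac{M^2}{2}+o(1).
\end{equation}
\end{proposition}
\begin{proof}
The embedded ESS update uses $N$ evaluations, where $N$ is the number of retained indices up to $\sigma$. The first index of each MESS round is retained and $\sigma\ge\tau$, so $N\ge\lceil\tau/M\rceil$. In the other direction, Lemma~\ref{lem:kac} for batch sizes $1$ and $M$ gives
\[
|S|\,\E_SN=\PP_0(\sigma<\infty)\le\PP_0(\tau<\infty)=|S|\,\E_S\tau\le M|S|\,\E_S\lceil\tau/M\rceil .
\]
Divide by $|S|$, average over $(\omega,y)$, and combine with \eqref{eq:main}.
\end{proof}

None of our constants involves the dimension. Propositions~\ref{prop:main} and~\ref{prop:anyP} give, for centered $f$,
\begin{equation}\label{eq:rate}
\|K_{M,P}^nf\|^2\le\bigl(1-2^{-M}\gap(K_1)\bigr)^n\|f\|^2,
\qquad \gap(K_{M,P})\le2M\gap(K_1).
\end{equation}
Thus, for fixed $M$ and any rule, MESS has a dimension-free geometric $L^2$ rate on a family of targets if and only if ESS does. For the uniform rule, every lower bound on the ESS gap holds for all $M$ at once.

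One such bound is elementary. Let $X,\nu$ be independent draws from $\mu$ and put $X^t=X\cos2\pi t+\nu\sin2\pi t$. Keeping only the first ESS proposal gives
\begin{equation}\label{eq:first}
\cE_1(f)\ge\frac1{2Z}\int_0^1\E\Bigl[\min\{L(X),L(X^t)\}\bigl(f(X)-f(X^t)\bigr)^2\Bigr]dt .
\end{equation}
Let $Q$ be the kernel $X\mapsto X^t$ with $t$ uniform. It has eigenvalue $\int_0^1\cos^k(2\pi t)\,dt$ on the Hermite polynomials of degree $k$, so its gap is $1/2$. The right side of \eqref{eq:first} is therefore at least $(\inf L)\Var_\mu(f)/(2Z)$, while $\Var_\Pi f\le(\sup L)\Var_\mu(f)/Z$. This is the usual bounded-perturbation argument; see \citet[Theorem~1]{Kim2026}. Together with \eqref{eq:main} it gives
\begin{equation}\label{eq:bounded}
\gap(K_M)\ge\gap(K_1)\ge\frac{\inf L}{2\sup L}.
\end{equation}

\section{Related work on ESS and multiple proposals}\label{sec:related}
Apart from \citet{Senn2026}, the closest work is \citet{Hasenpflug2025}. They prove termination, reversibility and positivity of single-proposal ESS on Hilbert spaces for lower semicontinuous likelihoods. Their Example~2.2 shows that the exceptional null set in Proposition~\ref{prop:main}(a) cannot be removed. \citet{Natarovskii2021} give conditions for geometric ergodicity of ESS in finite dimension. \citet{Power2024} compare Dirichlet forms of hybrid and ideal slice samplers. The mean cost of single-proposal shrinkage on a slice that is an interval is computed by \citet{Yallup2026} and \citet{Campbell2026}. Lemma~\ref{lem:kac} covers arbitrary slices and is an analogue of the return-time formula of \citet{Kac1947}.

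Ordering samplers in this way goes back to \citet{Peskun1973} and \citet{Tierney1998}. \citet[Theorem~1]{Pozza2024} show that a reversible sampler using one batch of $M$ proposals is bounded, off the diagonal, by $M$ times an associated Metropolis--Hastings kernel. The crude bound $M$ in Lemma~\ref{lem:density} is a counterpart of their result. MESS uses a random number of dependent batches, so their theorem does not compare it with ESS. Other multiproposal samplers are analyzed by \citet{Carigi2026} and \citet{GlattHoltz2026}. We know of no earlier ordering of shrinkage samplers with different batch sizes.

The combinatorics behind Proposition~\ref{prop:half}(a) is classical. See \citet{Marcotte1991} for matchings of the vertices of a convex polygon, and \citet{Chepoi1998} for metrics built from circular cuts.

\section{Results for specific targets}\label{sec:results}
We use a constant likelihood and a bimodal target to show that the bounds are sharp. We then return to the inverse problem studied by \citet{Senn2026}.

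\subsection{Constant likelihood}
Let $\mu=\mathcal N(0,I_n)$ and $L\equiv1$. Every proposal is valid, so $B=M+1$ and $K_M=Q$ for all $M$. The lower bounds in \eqref{eq:main} and \eqref{eq:speedup} are then equalities.

Under the half-turn rule, the chain rotates by an angle $\Theta\sim\mathrm{Beta}(m,m)$, as shown in Appendix~\ref{ap:transition}. This angle has mean $1/2$ and variance at most $1/(4(M+1))$. The test function $x_1^2-1$ gives
\[
\gap(K_{M,H})\le\E\sin^2 2\pi\Theta\le\frac{\pi^2}{M+1},\qquad\text{whereas}\qquad\gap(K_1)=\frac12 .
\]
So the order $1/M$ in Proposition~\ref{prop:half} is sharp. The reason is that the longest move is close to $x\mapsto-x$, which leaves even functions unchanged. For $f(x)=x_1$, on the other hand, $\cE_{M,H}(f)/\cE_M(f)=1-\E\cos2\pi\Theta\to2$. The factor $2$ in Proposition~\ref{prop:anyP} is therefore also sharp.

Finally, let $M\ge2$ and group the $B$ candidates by $f(x)=\operatorname{sign}x_1$. By \eqref{eq:iid}, their signs are independent and fair. Let $P$ permute each group cyclically if no group is a singleton, and permute all $B$ candidates cyclically otherwise. The sign then changes with probability $2B2^{-B}\cdot2/B=2^{1-M}$. Hence $\cE_{M,P}(f)=2^{2-M}$ while $\cE_M(f)=1$, and the constant $2^{-M-1}$ is optimal up to a factor $8$.

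\subsection{Two narrow modes}
Let $\mu=\mathcal N(0,1)$, and let $L$ be the indicator of a set concentrated near two points. Mixing is then limited by the chance of hitting the other mode before the bracket excludes it. The following statements are proved in Appendix~\ref{ap:modes}.

\begin{proposition}[Largest gain]\label{prop:sharp}
For every $M$ and every $\zeta>0$, there is a finite union $A$ of open intervals such that, for $L=\I_A$, we have $\gap(K_1)>0$, $T_1<\infty$,
\[
\frac{\gap(K_M)}{\gap(K_1)}\ge\frac M2-\zeta\qquad\text{and}\qquad\frac{T_1}{T_M}\ge M-\zeta .
\]
\end{proposition}

The supremum over targets of the gap ratio thus lies in $[M/2,c_M]$, and that of the ratio in \eqref{eq:speedup} lies in $[M^2/2,Mc_M]$. The lengths of both intervals tend to zero exponentially in $M$. On these targets the gap per likelihood evaluation also improves by a factor of at least about $M/2$, with no parallel hardware. They are extremal examples and are not meant to describe typical gains.

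\begin{proposition}[More proposals can be worse]\label{prop:nonmono}
There is a universal constant $C$ with the following property. For every $M\ge12$ and $M'=\lceil M\log^2M\rceil$, there is a union $A$ of two open intervals such that, for $L=\I_A$,
\[
0<\gap(K_{M'})\le C\,\frac{\log^3M}{M}\,\gap(K_M).
\]
\end{proposition}

By \eqref{eq:main}, we always have $\gap(K_{M'})\ge\gap(K_M)/M$. This loss is therefore the worst possible up to the logarithm. In the example, the modes are at an angle of order $1/M$ from each other. One round with $M$ proposals produces a bracket of just that size, while one round with $M'$ proposals almost always cuts the other mode off.

\subsection{Toy model for solute transport}
In the non-parametric example of \citet{Senn2026}, the unknown is an antisymmetric matrix $A$. The data $y_{\mathrm{obs}}$ are some coordinates of $(A+\kappa I)^{-1}g$, observed with Gaussian noise of variance $s^2$. Antisymmetry gives $|(A+\kappa I)^{-1}g|\le|g|/\kappa$. Hence \eqref{eq:bounded} yields
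\[
\gap(K_M)\ge\frac12\exp\Bigl\{-\frac{(|y_{\mathrm{obs}}|+|g|/\kappa)^2}{2s^2}\Bigr\}
\]
for every $M$ and every matrix size. By \eqref{eq:rate}, the angular and Euclidean variants also have dimension-free rates. The constant is very conservative, but this confirms the dimension robustness seen in their simulations.

\section{Concluding remarks}\label{sec:conclusion}
We showed that MESS with uniform selection is at least as efficient as its single-proposal case on every target, and we identified its largest possible speed-up. The distance-informed matrix can be applied by sorting alone. Its possible gain is bounded, however, while its possible loss grows linearly in $M$. This supports the uniform rule as a default.

Two questions remain. We have not found the best constant in \eqref{eq:main} for small $M$, where we only place it between $M/2$ and $M$. It would also be useful to know which likelihoods make the spectral gap monotone in $M$.

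\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Lemmas~\ref{lem:uniform}--\ref{lem:kac}}\label{ap:basic}
Throughout the appendices we write
\[
G(p)=\sum_{j=0}^{M-1}(1-p)^j,\qquad p_k=\frac{|S\cap I_k|}{|I_k|}.
\]
On $[0,1]$ the function $G$ is convex and nonincreasing, with $1\le G\le M$ and $pG(p)=1-(1-p)^M$.

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Suppose that $\alpha\sim\U(W\cap J_n)$ given $\cG_n$, which is true for $n=0$. The law of $\varphi_{n+1}$ given $(\alpha,\cG_n)$ depends only on $\cG_n$. Conditioning on $\varphi_{n+1}$ therefore does not change the law of $\alpha$. Revealing $J_{n+1}$ then only tells which of at most two known pieces of $J_n$ contains $\alpha$. Hence $\alpha\sim\U(W\cap J_{n+1})$ given $\cG_{n+1}$. The last assertion holds because, given $(\alpha,\cG_{kM})$, the next batch is i.i.d.\ $\U(I_k)$ and $I_k$ is $\cG_{kM}$-measurable.
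\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embedded}]
The angle $\varphi_{kM+1}$ is drawn from $I_k=J_{kM}$, so it is retained. Given $\alpha$ and the past, $\varphi_n$ is uniform on an interval containing $J_{n-1}$. If it is retained, it is therefore uniform on $J_{n-1}$, and $J_n$ is obtained by the ESS shrinking rule. Otherwise $J_n=J_{n-1}$. So each retained angle is conditionally uniform on the bracket left by the previous retained angles.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kac}]
Let $Y\ge0$ be $\cG_{kM}$-measurable. Lemma~\ref{lem:uniform} with $W=(0,1]$ gives $|S|\,\E_SY=\E_0[Y\,\I\{\alpha\in S\}]=\E_0[Yp_k]$. Group the terms of $\E_S\tau=\sum_{n\ge0}\PP_S(\tau>n)$ by rounds to get
\[
|S|\,\E_S\tau=|S|\sum_{k\ge0}\E_S\bigl[\I\{\tau>kM\}G(p_k)\bigr]
=\sum_{k\ge0}\E_0\bigl[\I\{\tau>kM\}\bigl(1-(1-p_k)^M\bigr)\bigr].
\]
The $k$th term on the right is $\PP_0(kM<\tau\le kM+M)$.
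\end{proof}

\section{Proof of Lemma~\ref{lem:density}}\label{ap:density}
Fix $x,\nu,y$, so that $\alpha\sim\U(0,1]$. The set $S$ rotates with $\alpha$, but $p_0=|S|$ is fixed. For a displacement $t\in(0,1)$, let $b\in(0,1]$ equal $\alpha+t$ modulo one. Let $\Delta\subset(0,1]$ be the interval between $\alpha$ and $b$, and put $\delta=|\Delta|$ and $d=\min\{t,1-t\}$. Then $\delta=d$ with probability $1-d$, and $\delta=1-d$ otherwise.

Let $R_k$ be the event that the first $kM$ angles avoid $S\cup\Delta$. On $R_k$ put
\[
u_k=\frac{\delta}{|I_k|},\qquad w_k=\frac{|(S\cup\Delta)\cap I_k|}{|I_k|},
\qquad\text{so that}\quad\max\{p_k,u_k\}\le w_k\le p_k+u_k .
\]
By exchangeability within a round, the uniform rule has the same output law as returning $\varphi_\tau$. Also, up to null events, $b\in I_k$ exactly when the first $kM$ angles avoid $\Delta$. On the set of displacements that lead into the slice, the MESS displacement therefore has density
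\begin{equation}\label{eq:q}
q_M(t)=\sum_{k\ge0}\E\Bigl[\I_{R_k}\frac{G(p_k)}{|I_k|}\Bigr].
\end{equation}
A valid proposal at $b$ is the output of the embedded ESS update whenever all earlier angles avoid $S\cup\Delta$. Hence, almost everywhere on the same set,
\[
q_1(t)\ge e(t):=\sum_{k\ge0}\E\Bigl[\I_{R_k}\frac{G(w_k)}{|I_k|}\Bigr]\ge\E\,G(w_0)\ge1 .
\]
It suffices to show $q_M\le c_Me$ and then integrate over $t$, $\nu$ and $y$.

Given $\alpha$, we have $\E[\I_{R_k}u_k]\le\PP(R_k)-\PP(R_{k+1})$ and $\PP(R_n)\le(1-\delta)^{nM}$. Since $\delta\ge d$, the series converge, with
\begin{equation}\label{eq:tail}
\sum_{k\ge n}\E\Bigl[\I_{R_k}\frac{M}{|I_k|}\Bigr]\le\frac Md(1-d)^{nM},\qquad n\ge0 .
\end{equation}
From $1\le G\le M$ we get $q_M\le Me$. As $c_M=M$ for $M<50$, we assume $M\ge50$ from now on.

We need two inequalities for $G$, valid for $0\le p\le w\le1$:
\begin{equation}\label{eq:G}
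(1+2p)\,G(p)\le M,\qquad G(p)\le\bigl(1+M(w-p)\bigr)G(w).
\end{equation}
Concavity in $j$ gives $1-(1-p)^j\ge(j/M)\,pG(p)$ for $j\le M$. Summing over $j<M$ gives $M-G(p)\ge\frac{M-1}2pG(p)$, which implies the first inequality. The second follows from
\[
G(p)-G(w)=(w-p)\sum_{j<M}\sum_{i<j}(1-w)^i(1-p)^{j-1-i}\le(w-p)MG(w).
\]

\paragraph{Large displacements, $d\ge1/25$.}
We have $\E\delta=2d(1-d)\le1/2$. If $p_0<1/2$, then Jensen's inequality and \eqref{eq:G} give
\[
e(t)\ge G(p_0+\tfrac12)\ge\frac{2(1-2^{-M})}{1+2p_0}\ge\frac{2(1-2^{-M})}{M}\,G(p_0).
\]
If $p_0\ge1/2$, then $G(p_0)\le2$. In both cases the term $k=0$ of \eqref{eq:q} is at most $(M/2+M2^{-M})\,e(t)$. By \eqref{eq:tail}, the other terms sum to at most $25Me^{-M/25}$. Since $e(t)\ge1$, the claim follows.

\paragraph{Small displacements, $d<1/25$.}
We show that $q_M(t)\le(M/2)\,e(t)$. Fix $\alpha$. For a bracket $I\supset\Delta$, define
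\[
D_n(I)=\sum_{k<n}\E_I\bigl[\I_{R_k}(u_k-0.45)\,u_kG(w_k)\bigr],
\]
where under $\E_I$ the shrinking starts from $I$. Write $u,w$ for the initial values of $u_k,w_k$, and put $h(u)=(u-0.4)_+\le0.6$. We claim that $D_n(I)\le h(u)$ for all $n$ and $I$.

This holds for $n=0$. If it holds for $n$, then conditioning on the first round gives
\[
D_{n+1}(I)\le(u-0.45)\,uG(w)+\E_I[\I_{R_1}h(u_1)].
\]
We use $\PP_I(R_1)=(1-w)^M$, $G(w)\ge M(1-w)^{M-1}$ and $uG(w)\le1$ in three cases.
\begin{itemize}
\item If $u>0.42$, then $D_{n+1}(I)\le(u-0.45)_++0.6\cdot0.58^{50}\le h(u)$.
\item If $0.1<u\le0.42$, then $(0.45-u)u\ge0.0126$. Hence $D_{n+1}(I)\le(0.6-0.0126M)(1-w)^M\le0$.
\item If $u\le0.1$, then $I$ extends at least $4.5\delta$ beyond $\Delta$ on one side. For $h(u_1)>0$ we need $|I_1|<2.5\delta$, so the endpoint of $I_1$ on that side must be one of the $M$ proposals. If it lies at distance $s\delta$ from $\Delta$, then $u_1\le1/(1+s)$. On $R_1$ the other $M-1$ proposals avoid $S\cup\Delta$. Therefore
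\[
\E_I[\I_{R_1}h(u_1)]\le M(1-w)^{M-1}u\int_0^\infty h\Bigl(\frac1{1+s}\Bigr)ds\le0.32\,uG(w),
\]
because the integral equals $\log2.5-0.6<0.32$. Thus $D_{n+1}(I)\le-0.03\,u$.
\end{itemize}
This proves the claim, together with the stronger bound of the last case for $n\ge1$.

By \eqref{eq:G}, $G(p_k)-\frac M2G(w_k)\le M(u_k-0.45)G(w_k)$. Moreover $1/|I_k|=u_k/\delta$, and $u=\delta$ for $I=(0,1]$. Averaging over $\alpha$ gives
\[
q_M(t)-\frac M2e(t)\le M\limsup_{n\to\infty}\E\,\frac{D_n((0,1])}{\delta}\le M\bigl(-0.03(1-d)+0.6\,d\bigr)<0 .
\]
This completes the proof. \qed

\section{Proof of Propositions~\ref{prop:anyP} and~\ref{prop:half}}\label{ap:transition}
\begin{proof}[Proof of Proposition~\ref{prop:anyP}]
Given $\cD$, the variables $F(\alpha)$ and $F(\beta)$ have the same law, with variance $v(I_*)$. Their mean squared difference is at most $4v(I_*)$, so \eqref{eq:form} gives $\cE_{M,P}\le2\cE_M$.

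Now let $g\in L^2(\Pi)$, and let $a$ be a median of $F$ under $\U(S\cap I_*)$. Condition on $\cD$ and $\alpha$, and suppose that $g(X_0)\ge a$. By \eqref{eq:iid}, with probability at least $2^{-(B-1)}\ge2^{-M}$ we have $F\le a$ at every valid proposal. The diagonal of $P$ is zero, so on this event $|g(X_0)-f(X_1)|\ge|g(X_0)-a|$. The case $g(X_0)<a$ is symmetric. Since $a$ is $\cD$-measurable,
\[
\E\bigl(g(X_0)-f(X_1)\bigr)^2\ge2^{-M}\,\E\bigl(g(X_0)-a\bigr)^2\ge2^{-M}\cE_M(g).
\]
Taking $g=f$ gives $\cE_{M,P}\ge2^{-M-1}\cE_M$.

The pair $(X_1,X_0)$ is a stationary step for the rule $P^\top$. The left side above is therefore also at least $2^{-M}\cE_M(f)$. For $g=K_{M,P}f$ it equals $\|f\|^2-\|K_{M,P}f\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}(a)]
Both distances can be written as
\[
d(r,s)=\sum_{C}\lambda_C\,|\I_C(r)-\I_C(s)|,\qquad\lambda_C\ge0,
\]
where $C$ ranges over the nonempty proper cyclic intervals of ranks. Indeed, angular distance is proportional to the measure of the set of half-circles that contain exactly one of the two angles. By Crofton's formula, the same holds for Euclidean distance with half-planes in the plane of the ellipse. The preimage of a half-plane under $\omega$ is an arc, also when the ellipse is degenerate.

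For any doubly stochastic $P$,
\[
\sum_{r,s}P_{rs}|\I_C(r)-\I_C(s)|\le2\min\{\#C,B-\#C\}.
\]
Equality holds exactly when $P$ has no transitions within the smaller of $C$ and its complement. A shift by $\pm m$ maps every cyclic interval of at most $m$ ranks into its complement. So $H$ attains all these bounds simultaneously and is a maximizer.

On a non-degenerate ellipse, each cyclic interval is cut off by a set of half-planes of positive measure. Thus all $\lambda_C$ are positive, and a maximizer must attain every bound. It then has no transition between ranks at cyclic distance less than $m$, so it is supported on $s=r\pm m$. For even $B$ this forces $P=H$. For $B=2m+1$, put $a_r=P_{r,r+m}$. Column $r+m$ sums to $a_r+1-a_{r-1}$, so $a_r$ is constant and $(P+P^\top)/2=H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}(b)]
Reversibility follows from $H=H^\top$. Condition on $\cD$, and let $V$ be the distribution function of $\U(S\cap I_*)$. Up to null sets, $V$ is an order-preserving isomorphism onto the uniform circle. By \eqref{eq:iid}, the offsets $V(\varphi)-V(\alpha)$ modulo one of the valid proposals are $B-1$ i.i.d.\ uniform variables, independent of $\alpha$.

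The rule $H$ selects the $m$th or the $(B-m)$th smallest offset. The selected offset $\Theta$ is thus an equal mixture of $\mathrm{Beta}(m,B-m)$ and $\mathrm{Beta}(B-m,m)$. For both parities of $B$, this mixture is $\mathrm{Beta}(m,m)$.

Let $\rho_m$ be the maximum of this density. Then $\rho_1=1$ and $\rho_{m+1}/\rho_m=(2m+1)/(2m)$. Induction gives $\rho_m^2\le2m-1\le M$. For an integer $j\ne0$, the density of $j\Theta$ modulo one is also at most $\rho_m$. Among such densities, the modulus of the first Fourier coefficient is largest for the uniform density on an arc of length $1/\rho_m$. Hence
\[
|\E e^{2\pi ij\Theta}|\le\frac{\sin(\pi/\rho_m)}{\pi/\rho_m}\le1-\frac1{\rho_m^2}\le1-\frac1M,
\]
where the middle step uses the product formula for the sine. Parseval's identity now gives
\[
\bigl|\E[F(\alpha)F(\beta)\mid\cD]\bigr|\le\bar F(I_*)^2+\Bigl(1-\frac1M\Bigr)v(I_*).
\]
Subtract this from $\E[F(\alpha)^2\mid\cD]=\bar F(I_*)^2+v(I_*)$, take expectations, and use \eqref{eq:form}.
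\end{proof}

\section{Proof of Proposition~\ref{prop:main}(b)}\label{ap:convergence}
We use the following form of the reverse hypercontractive inequality of \citet{Borell1982}. If $X,X'$ are standard Gaussian vectors with correlation $\rho\in[0,1)$, then for all Borel sets $A,A'$,
\[
\PP(X\in A,\ X'\in A')\ge\bigl(\PP(X\in A)\,\PP(X'\in A')\bigr)^{1/(1-\rho)} .
\]
By approximation with cylinder sets, it applies to the pair $(X,X^t)$ in \eqref{eq:first}. For $t\in[1/6,1/4]$ the exponent is at most $2$.

We first show that, for each $\varepsilon>0$, the form $\cE_1(g)$ is bounded away from zero over all $g$ with $|g|\le1$ and $\Var_\Pi g\ge\varepsilon$. Let $a$ be a median of $g$. Then $\Pi(|g-a|\ge\sqrt{\varepsilon/2})\ge\varepsilon/8$. So there are sets $A,A'$ of $\Pi$-measure at least $\varepsilon/16$ with $|g(x)-g(x')|^2\ge\varepsilon/2$ on $A\times A'$.

Choose $C$, independently of $g$, with $\Pi(1/C\le L\le C)\ge1-\varepsilon/32$. The intersections of $A$ and $A'$ with $\{1/C\le L\le C\}$ have $\mu$-measure at least $Z\varepsilon/(32C)$. Thus \eqref{eq:first} gives
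\[
\cE_1(g)\ge\frac{\varepsilon}{48ZC}\Bigl(\frac{Z\varepsilon}{32C}\Bigr)^4 .
\]

Now let $K=K_{M,P}$ and $|f|\le1$. Telescoping the last inequality of Proposition~\ref{prop:anyP} and using \eqref{eq:main} gives $\sum_n\cE_1(K^nf)\le2^M$. By the preceding bound, $\Var_\Pi(K^nf)\to0$. Since $K$ is a contraction on $L^1(\Pi)$, it follows that $K^nf\to\int f\,d\Pi$ in $L^1(\Pi)$ for every integrable $f$.

If the initial law has density $f$, then the law at time $n$ has density $K_{M,P^\top}^nf$. Applying the above to $P^\top$ proves the claim. \qed

\section{Proof of Propositions~\ref{prop:sharp} and~\ref{prop:nonmono}}\label{ap:modes}
Let $\mu=\mathcal N(0,1)$. The density of $x\cos2\pi t+\nu\sin2\pi t$ with respect to $\mu$ is
\[
\Lambda_t(x,x')=\frac1{|\sin2\pi t|}\exp\Bigl\{\frac{x^2+x'^2}2-\frac{x^2+x'^2-2xx'\cos2\pi t}{2\sin^22\pi t}\Bigr\}.
\]
Let $q_M^0$ be the series \eqref{eq:q} with $S=\emptyset$. Then $1\le q_M\le q_M^0$. With $d=\min\{t,1-t\}$, we have
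\begin{equation}\label{eq:q0}
M\le q_M^0(t)\le M+\frac Md\,e^{-Md},\qquad q_1^0(t)=\frac{1-t}t+\frac t{1-t}.
\end{equation}
The bounds come from the term $k=0$ and from \eqref{eq:tail}. For the equality, note that $\E[\I_{R_k}u_k]=\PP(R_k)-\PP(R_{k+1})$ when $M=1$ and $S=\emptyset$. Given $\alpha$, the series therefore sums to $1/\delta$.

\begin{lemma}[Gap for two narrow modes]\label{lem:modes}
Fix $M$ and nonzero $z_1,z_2$ with $|z_1|\ne|z_2|$. Let $A_i\subset(z_i,z_i+\varepsilon)$ be Borel sets of positive measure, and let $L=\I_{A_1\cup A_2}$. Then, uniformly in $A_1$ and $A_2$,
\[
\frac{\gap(K_M)}{Z}\longrightarrow\Gamma_M:=\int_0^1q_M^0(t)\,\Lambda_t(z_1,z_2)\,dt\in(0,\infty)\qquad\text{as }\varepsilon\to0 .
\]
\end{lemma}
\begin{proof}
Change variables from $\nu$ to $x'=x\cos2\pi t+\nu\sin2\pi t$. Off the diagonal, this gives
\[
K_M(x,dx')=Z\,a(x,x')\,\Pi(dx'),\qquad a(x,x')=\int_0^1q_M(t)\,\Lambda_t(x,x')\,dt,
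\]
where $q_M$ is evaluated on the ellipse determined by $(x,x',t)$.

For small $\varepsilon$, the sinusoid $\omega$ has amplitude at least $|x|\ge\frac12\min_i|z_i|$. Hence $|S|=O(\sqrt\varepsilon)$, uniformly in $x$ and $\nu$. As long as no angle has fallen in $\Delta$, the bracket has length at least $d$, so $p_k\le|S|/d$. For fixed $t$, each term of \eqref{eq:q} thus converges uniformly to its value for $S=\emptyset$. By \eqref{eq:tail}, so does the sum.

If $x$ and $x'$ lie in different modes, then $x^2+x'^2-2xx'\cos2\pi t\ge(|x|-|x'|)^2$ is bounded away from zero. By \eqref{eq:q0}, the integrand defining $a$ is then uniformly bounded. So $a(x,x')\to\Gamma_M$ uniformly over such pairs.

If both points lie in mode $i$, then $a(x,x')\ge\int_0^1\Lambda_t(x,x')\,dt$. This tends to infinity uniformly, by Fatou's lemma, because $\Lambda_t(z_i,z_i)$ is not integrable at $t=0$.

Finally, the definition of the Dirichlet form gives $\gap(K_M)\ge Z\inf a$. The test function $\I_{A_1}$ shows that $\gap(K_M)$ is at most $Z$ times the supremum of $a$ over pairs in different modes.
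\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $z_1=1$ and let $z_2\to-1$ with $z_2\neq-1$. By Fatou's lemma, $\int_0^1\Lambda_t(z_1,z_2)\,dt\to\infty$, since $\Lambda_t(1,-1)$ is not integrable at $t=1/2$. Outside any neighborhood of $t=1/2$, the function $q_1^0(t)\Lambda_t(z_1,z_2)$ stays bounded. As $q_M^0\ge M$ and $q_1^0(1/2)=2$, we obtain $\liminf\Gamma_M/\Gamma_1\ge M/2$. By Lemma~\ref{lem:modes}, we can fix $z_2$ and $\varepsilon$ so that $\gap(K_1)>0$ and the gap ratio is at least $M/2-\zeta$, for every choice of $A_1,A_2$.

We use this freedom to control the cost. Let $U=\bigcup_i(z_i,z_i+\varepsilon)$. For $\theta\in(0,1)$ and small $\ell>0$, let $A$ be the set of $x\in U$ for which the fractional part of $x/\ell$ lies in $(0,\theta)$. Then $Z=\mu(A)\to\theta\mu(U)$ as $\ell\to0$. Integrating Lemma~\ref{lem:kac} by means of \eqref{eq:joint} gives, for any batch size,
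\begin{equation}\label{eq:hit}
Z\,\E\tau=\PP_\mu(x_j\in A\text{ for some }j\ge1).
\end{equation}
On the right, $x_0\sim\mu$, and $x_j=\omega(\varphi_j)$ are the proposals of the unstopped procedure started at $x_0$. Their law does not depend on $A$. In particular, $T_1\le1/Z<\infty$.

The brackets shrink to $\alpha$, so $x_j\to x_0$ almost surely. Thus the number $N_U$ of proposals in $U$ is almost surely infinite on $\{x_0\in U\}$ and finite on $\{x_0\notin U\}$.

Each vector $(x_0,\ldots,x_n)$ has a Lebesgue density, because $(x_0,\nu,\alpha,\varphi_1,\ldots,\varphi_n)$ has one and $\omega'\ne0$ almost everywhere. By the Riemann--Lebesgue lemma, as $\ell\to0$ the fractional parts of the $x_j/\ell$ become i.i.d.\ uniform and independent of this vector.

For a lower bound on the right side of \eqref{eq:hit}, keep only $j\le n$. For an upper bound, add $\mu(U)$, the probability that $x_0\notin U$ and $x_j\in A$ for some $j\le n$, and the probability that $x_0\notin U$ and $x_j\in U$ for some $j>n$. Letting $\ell\to0$ and then $n\to\infty$ gives
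\[
\lim_{\ell\to0}\theta\,\E\tau=1+\frac{\E_\mu\bigl[\bigl(1-(1-\theta)^{N_U}\bigr)\I\{x_0\notin U\}\bigr]}{\mu(U)} .
\]
The right side tends to $1$ as $\theta\to0$, for batch size $1$ and for batch size $M$. Since $T_M\le1+\E\tau/M$, choosing first $\theta$ and then $\ell$ small gives $T_1/T_M\ge M-\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonmono}]
Take $z_1=1/M$, $z_2=2/M$ and $A_i=(z_i,z_i+\varepsilon)$. Below, $c$ and $C$ denote positive universal constants. With $s=|\sin2\pi t|\le2\pi d$,
\begin{equation}\label{eq:mehler}
\frac1s\exp\Bigl\{-\frac9{2M^2s^2}\Bigr\}\le\Lambda_t(z_1,z_2)\le\frac Cs\exp\Bigl\{-\frac1{2M^2s^2}\Bigr\}.
\end{equation}

Let $t\in[1/M,2/M]$ and $\alpha\in[1/4,1/2]$. Consider the two intervals of length $1/M$ adjacent to $\Delta$. With probability at least $(1-1/M)(1-4/M)^{M-2}\ge c$, the first round places one angle in each of them and none in $\Delta$. Then $|I_1|\le4/M$, so the term $k=1$ of \eqref{eq:q} gives $q_M^0(t)\ge cM^2$. For these $t$, \eqref{eq:mehler} gives $\Lambda_t\ge cM$. Hence $\Gamma_M\ge cM^2$.

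The upper bound in \eqref{eq:mehler} gives $\int_0^1\Lambda_t\,dt\le C\log M$ and $\Lambda_t/d\le CM^2\exp\{-c/(Md)^2\}$. By \eqref{eq:q0},
\begin{align*}
\Gamma_{M'}&\le CM'\log M+CM'M^2\sup_{d>0}\exp\Bigl\{-M'd-\frac c{(Md)^2}\Bigr\}\\
&\le CM'\log M+CM'M^2\exp\bigl\{-c(M'/M)^{2/3}\bigr\}.
\end{align*}
Since $(M'/M)^{2/3}\ge(\log M)^{4/3}$, the last term is at most $CM'$. Therefore $\Gamma_{M'}/\Gamma_M\le C(\log^3M)/M$. Lemma~\ref{lem:modes} with $\varepsilon$ small enough completes the proof.
\end{proof}

\end{document}
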